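\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathrm{E}}

\title{A Short Proof of the Large-Alphabet\\ Incompressibility Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Gagie's two bounds relating the Kolmogorov complexity
$K(S)$ of a string $S$ of length $m$, over an alphabet of size $n$, to its
$\ell$th-order empirical entropy $H_\ell(S)$. For the upper bound we raise
Laplace's estimator to a power; for the lower bound we count pairs of equal
contexts. The proofs also close the gap between the bounds. For fixed
$c\geq 1$ and $\epsilon>0$, and provided $n$ tends to infinity with $m$, the
inequality $K(S)<(cH_\ell(S)+\epsilon)m$ eventually holds for all strings if
$n^{\ell+1/c}\in o(m)$ and fails for almost all strings if
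$n^{\ell+1/c}\in\omega(m)$, whether or not $\ell$ is fixed.
\end{abstract}

\section{Introduction}
\label{introduction}

No compressor can describe a string $S$ much more briefly than the shortest
program that prints it. That program's length in bits is the \emph{Kolmogorov
complexity} $K(S)$ (see~\cite{LV97}). Since $K$ cannot be computed, compressors
are usually measured against empirical entropy instead, and it is natural to
ask when the one quantity bounds the other.

Let $S=s_1\cdots s_m\in\{1,\ldots,n\}^m$ and let $\ell$ be a positive integer.
For $\ell<i\leq m$, the \emph{context} of position $i$ is
$C_i=s_{i-\ell}\cdots s_{i-1}$. For an $\ell$-tuple $\alpha$, let $S_\alpha$ be
the subsequence of $S$ formed by the positions with context $\alpha$. If a
string $T$ has length $k$ and contains $k_a$ copies of each character $a$, then
its \emph{$0$th-order empirical entropy} is
\[
H_0(T)=\sum_{a\,:\,k_a>0}\frac{k_a}{k}\log\frac{k}{k_a}\leq\log k\ ,
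\]
where logarithms are to base $2$. The \emph{$\ell$th-order empirical entropy}
of $S$ (see~\cite{Man01}) is
\[
H_\ell(S)=\frac1m\sum_{\alpha}|S_\alpha|\,H_0(S_\alpha)\ ;
\]
sums and products over $\alpha$ always range over the contexts that occur. For
example, if $S$ is BANANAS, then $S_{\mathrm B}=\mathrm A$,
$S_{\mathrm A}=\mathrm{NNS}$ and $S_{\mathrm N}=\mathrm{AA}$, so
$H_1(S)=\frac37H_0(\mathrm{NNS})\approx0.39$.

Gagie~\cite{Gag06} found a threshold in the relationship between $K$ and
$H_\ell$. Regard $\ell$ and $n$ as functions of $m$ and fix $c\geq1$. His upper
bound says that, for fixed $\epsilon>0$, if $n^{\ell+1/c}\log n\in o(m)$, then
every sufficiently long string has $K(S)<(cH_\ell(S)+\epsilon)m$. He proved it
by expressing $H_\ell$ in terms of Markov processes, storing rounded versions
of the large transition probabilities, and bounding the resulting relative
entropy. His lower bound says that, for fixed $\ell$ and fixed $\epsilon$ with
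$0<\epsilon<1/c$, if $n^{\ell+1/c-\epsilon}\in\Omega(m)$, then a uniformly
random string has $K(S)>(cH_\ell(S)+\frac\epsilon3\log n)m$ with high
probability. He proved it by showing that no context is followed by many
distinct characters. Because occurrences of a context can overlap, this took
specially chosen indicator variables, an estimate of their conditional
probabilities, a stochastic domination lemma, a Chernoff bound and a union
bound over contexts. He left open the case in which $\ell$ is not fixed.

Gagie and Manzini~\cite{GM07} (see also~\cite[Chapter~5]{Gag09}) later used
bounds of both kinds to trade memory against compression in one-pass
algorithms. Gagie, Karpinski and Nekrich~\cite{GKN09} gave an adaptive prefix
code with a coefficient $c$ before $H_0$, treating frequent and infrequent
characters separately. In a different setting, Kaplan, Landau and
Verbin~\cite{KLV06} obtained such a coefficient from weights that are $c$th
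powers, namely of the reciprocals of move-to-front ranks. We have not found
either of the arguments below in this literature, although their ingredients
are standard and we credit them as they appear.

In Section~\ref{upper_bounds} we prove the upper bound with a single adaptive
formula. No model is stored, so nothing is rounded and characters are not
divided into cases; the factor $\log n$ also disappears from the hypothesis. In
Section~\ref{lower_bounds} we prove the lower bound by applying Markov's
inequality to
\[
\E\left[2^{H_\ell(S)}\right]\leq1+\frac{m}{n^\ell}\ ,
\]
whose proof takes a few lines and treats overlapping and disjoint contexts
alike. The order $\ell$ may vary arbitrarily, provided $n\to\infty$. The two
sections are independent, apart from a corollary and a remark that combine
them, and they use no result from~\cite{Gag06}.

\section{Upper bounds}
\label{upper_bounds}

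Suppose a context has so far been followed by $y$ characters, $x_a$ of which
were copies of $a$. Laplace's estimator predicts $a$ with probability
$(x_a+1)/(y+n)$, and its cost is given by a multinomial coefficient (see,
e.g.,~\cite[Chapters~11 and~13]{CT06}). We would like to replace $n$ in the
denominator by a smaller number. We can, if we then raise the fraction to a
suitable power.

Let $t$ be an integer with $2\leq t\leq n$ and let $d=\log_tn\geq1$. Reading a
string from left to right, give each of its first $\ell$ characters weight
$1/n$, and give each later character $a$ weight
\[
\left(\frac{x_a+1}{y+t}\right)^d,
\]
where $x_a$ and $y$ refer to the earlier positions with the same context. Let
$W(S)$ be the product of the weights of the characters of $S$.

\begin{lem}
\label{weights}
The weights $W(S)$ of the strings $S\in\{1,\ldots,n\}^m$ sum to at most $1$.
Moreover, for each such $S$ and $0<z<1$,
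\[
\log\frac1{W(S)}\leq\ell\log n+
d\left(mH_\ell(S)+m\log\frac1z+n^\ell(t-1)\log\frac1{1-z}\right).
\]
\end{lem}

\begin{proof}
The vector $(x_1+1,\ldots,x_n+1)$ is the sum of $y$ standard unit vectors and
the all-ones vector, whose $d$-norm is $n^{1/d}=t$. By the triangle inequality,
$\sum_a(x_a+1)^d\leq(y+t)^d$. Thus, at every step the weights of the $n$
possible next characters sum to at most $1$, and the first claim follows by
induction on $m$.

Suppose $S_\alpha$ has length $k$ and contains $k_a$ copies of each $a$. The
weights at the positions with context $\alpha$ multiply to $M_\alpha^{-d}$,
where
\[
M_\alpha=\frac{t(t+1)\cdots(t+k-1)}{k_1!\cdots k_n!}
=\binom{k+t-1}{k_1,\ldots,k_n,t-1}\ .
\]
Keeping one term of the multinomial expansion, with $0^0=1$, gives
\[
1=\left(\frac{zk_1}{k}+\cdots+\frac{zk_n}{k}+(1-z)\right)^{k+t-1}
\geq M_\alpha\,2^{-kH_0(S_\alpha)}\,z^k\,(1-z)^{t-1}\ .
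\]
Take logarithms and sum over the contexts, of which there are at most $n^\ell$.
The first $\ell$ characters contribute at most $\ell\log n$.
\end{proof}

\begin{thm}
\label{comp_strings}
Fix $c\geq1$ and $\epsilon>0$. For all positive integers $\ell$, $m$ and $n$,
every $S\in\{1,\ldots,n\}^m$ satisfies
\[
K(S)\leq\left(cH_\ell(S)+\frac\epsilon2\right)m+O\left(n^{\ell+1/c}+\log m\right),
\]
where the hidden constant depends only on $c$, $\epsilon$ and the programming
language. In particular, if $\ell$ and $n$ are functions of $m$ with
$n^{\ell+1/c}\in o(m)$, then $K(S)<(cH_\ell(S)+\epsilon)m$ for all sufficiently
large $m$.
\end{thm}

\begin{proof}
If $n=1$, then $m$ determines $S$. Otherwise take $t=\lceil n^{1/c}\rceil$, so
that $2\leq t\leq n$, $d\leq c$ and $t-1<n^{1/c}$, and take
$z=2^{-\epsilon/(2c)}$. Since $\ell\log n\leq n^\ell$, Lemma~\ref{weights} gives
\[
\log\frac1{W(S)}\leq\left(cH_\ell(S)+\frac\epsilon2\right)m
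+O\left(n^{\ell+1/c}\right).
\]
We finish with the usual coding argument. Let
$j=\lfloor\log(1/W(S))\rfloor+1$. Fewer than $2^j$ strings of length $m$ have
weight greater than $2^{-j}$, and $S$ is one of them. Given the integers
$\ell$, $m$, $n$, $t$ and $j$, a program can list these strings by computing
all the weights to greater and greater precision. We can therefore describe
$S$ by $\ell$, $m$, $n$ and $t$, followed by its position in the list written
with exactly $j$ bits. The four integers take $O(\log(\ell mn))$ bits, which
the error term absorbs.
\end{proof}

\section{Lower bounds}
\label{lower_bounds}

A context that occurs only a few times cannot have much entropy, so we need to
know how often contexts repeat. As in the birthday problem, it helps to look at
pairs. The chance that a \emph{given} $\ell$-tuple occurs at two nearby
positions depends on how it overlaps itself, but the chance that the two
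positions have the \emph{same} context does not. This fact is folklore. The use
of the arithmetic--geometric mean inequality below is essentially the familiar
comparison between Shannon entropy and collision entropy~\cite{Ren61}.

\begin{lem}
\label{moment}
For all positive integers $\ell$, $m$ and $n$, if $S$ is uniformly distributed
on $\{1,\ldots,n\}^m$, then $\E\left[2^{H_\ell(S)}\right]\leq1+m/n^\ell$.
\end{lem}

\begin{proof}
For $i>\ell$, let $N_i$ be the number of positions with the same context as
$i$, including $i$ itself; for $i\leq\ell$, let $N_i=1$. Since
$H_0(S_\alpha)\leq\log|S_\alpha|$,
\[
2^{H_\ell(S)}\leq\Bigl(\prod_\alpha|S_\alpha|^{|S_\alpha|}\Bigr)^{1/m}
=(N_1\cdots N_m)^{1/m}\leq\frac{N_1+\cdots+N_m}{m}\ .
\]
For $\ell<j<i\leq m$, we have $C_i=C_j$ exactly when each of the $\ell$
characters of $C_i$ equals the character $i-j$ places before it. If we reveal
$S$ from left to right, then each of these equalities has probability $1/n$
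given everything revealed earlier. Hence $\Pr[C_i=C_j]=1/n^\ell$, and
$\E[N_i]\leq1+m/n^\ell$ for every $i$.
\end{proof}

\begin{thm}
\label{incomp_strings}
Fix $c\geq1$ and $\epsilon$ with $0<\epsilon<1/c$. Let $\ell$ and $n$ be
positive integer functions of $m$ with $n^{\ell+1/c-\epsilon}\in\Omega(m)$, and
suppose that $\ell$ is fixed or, more generally, that $n\to\infty$. If $S$ is
uniformly distributed on $\{1,\ldots,n\}^m$, then with probability $1-o(1)$,
\[
K(S)>\left(cH_\ell(S)+\frac\epsilon3\log n\right)m\ .
\]
\end{thm}

\begin{proof}
Let $g\geq0$. If $K(S)\leq(cH_\ell(S)+g)m$, then
\[
K(S)\leq(\log n-g)m\qquad\text{or}\qquad2^{H_\ell(S)}>n^{1/c}/4^{g/c}\ .
\]
There are fewer than $2^{1-gm}n^m$ programs of length at most $(\log n-g)m$, so
the first event has probability less than $2^{1-gm}$. Applying Markov's
inequality and Lemma~\ref{moment} to the second,
\begin{equation}
\label{failure}
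\Pr\bigl[K(S)\leq(cH_\ell(S)+g)m\bigr]\leq2^{1-gm}+p\ ,\quad\text{where}\quad
p=4^{g/c}\left(\frac1{n^{1/c}}+\frac{m}{n^{\ell+1/c}}\right).
\end{equation}
Take $g=\frac\epsilon3\log n$. Then $4^{g/c}\leq n^{2\epsilon/3}$ and both
fractions are in $O(n^{-\epsilon})$, so the bound is
$2n^{-\epsilon m/3}+O(n^{-\epsilon/3})$, which tends to $0$.
\end{proof}

This completes the proofs of both of Gagie's bounds. Inequality~\eqref{failure}
holds for all values of the parameters, and with constant $g$ it shows that the
hypothesis of Theorem~\ref{comp_strings} has the right order of growth.

\begin{cor}
\label{threshold}
Fix $c\geq1$ and $\epsilon>0$, and let $\ell$ and $n$ be positive integer
functions of $m$ with $n\to\infty$. The fraction of strings
$S\in\{1,\ldots,n\}^m$ with $K(S)<(cH_\ell(S)+\epsilon)m$ is eventually $1$ if
$n^{\ell+1/c}\in o(m)$, and tends to $0$ if $n^{\ell+1/c}\in\omega(m)$.
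\end{cor}

\begin{proof}
Use Theorem~\ref{comp_strings} for the first claim and~\eqref{failure}, with
$g=\epsilon$, for the second.
\end{proof}

The condition $n\to\infty$ cannot simply be dropped from
Theorem~\ref{incomp_strings}. Take $n=2$ and $\ell=\lfloor\log(\delta m)\rfloor$
for a sufficiently small constant $\delta>0$. Then
$n^{\ell+1/c-\epsilon}\in\Omega(m)$, but Theorem~\ref{comp_strings}, applied
with $\epsilon/3$, gives $K(S)<(cH_\ell(S)+\epsilon/3)m$ for all sufficiently
long strings.

For fixed $\ell$, Gagie's proof gives a failure probability that is
superpolynomially small in $n$. Our argument does too, and in fact gives one
that is exponentially small in $m$, if we count only the earlier occurrences of
each context. We group the positions by their residues modulo $\ell$ and
average over the groups, a standard device going back at least to
Hoeffding~\cite{Hoe63}.

\begin{cor}
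\label{tail}
Under the hypotheses of Theorem~\ref{incomp_strings} and for sufficiently large
$m$, the failure probability is at most
$2n^{-\epsilon m/3}+n^{-\epsilon m/(4\ell)}$.
\end{cor}

\begin{proof}
Let $\mu=1+m/n^\ell$. For $i>\ell$, let $R_i$ be the number of positions $j$
with $\ell<j\leq i$ and $C_j=C_i$; for $i\leq\ell$, let $R_i=1$. The
left-to-right argument in Lemma~\ref{moment} shows that
$\E[R_i\mid s_1\cdots s_{i-\ell-1}]\leq\mu$, and this prefix determines
$R_1,\ldots,R_{i-\ell}$. For $1\leq r\leq\ell$, let $Z_r$ be the product of
$R_i/\mu$ over the positions $i\equiv r\pmod\ell$. Removing its factors one at
a time, last first, gives $\E[Z_r]\leq1$. Since $k^k\leq e^kk!$,
\[
2^{mH_\ell(S)}\leq\prod_\alpha|S_\alpha|^{|S_\alpha|}
\leq e^m\prod_\alpha|S_\alpha|!
=e^mR_1\cdots R_m=(e\mu)^mZ_1\cdots Z_\ell\ .
\]
Since $(Z_1\cdots Z_\ell)^{1/\ell}\leq(Z_1+\cdots+Z_\ell)/\ell$, we have
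$\E\left[2^{mH_\ell(S)/\ell}\right]\leq(e\mu)^{m/\ell}$. Markov's inequality
now lets us replace $p$ by $(ep)^{m/\ell}$ in~\eqref{failure}. With
$g=\frac\epsilon3\log n$ we have $p\in O(n^{-\epsilon/3})$, so eventually
$ep\leq n^{-\epsilon/4}$.
\end{proof}

\section{Future work}
\label{future_work}

Corollary~\ref{threshold} does not cover the case $n^{\ell+1/c}\in\Theta(m)$.
There the answer should depend on the constants, and it would be interesting to
know the exact trade-off between $\epsilon$ and $m/n^{\ell+1/c}$.

The estimator in Section~\ref{upper_bounds} keeps exact counts, and the decoder
we described is slow. Neither matters for Kolmogorov complexity. We do not know
whether a similarly simple formula can match the memory bounds of the one-pass
algorithms in~\cite{GM07,GKN09}.

\begin{thebibliography}{99}

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
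Wiley, 2nd edition, 2006.

\bibitem{Gag06}
T.~Gagie.
Large alphabets and incompressibility.
\emph{Information Processing Letters}, 99:246--251, 2006.
arXiv:cs/0506056.

\bibitem{Gag09}
T.~Gagie.
\emph{New Algorithms and Lower Bounds for Sequential-Access Data Compression}.
PhD thesis, 2009. arXiv:0902.0133.

\bibitem{GKN09}
T.~Gagie, M.~Karpinski and Y.~Nekrich.
Low-memory adaptive prefix coding.
In \emph{Proceedings of the Data Compression Conference}, 2009.
arXiv:0811.3602.

\bibitem{GM07}
T.~Gagie and G.~Manzini.
Space-conscious compression.
In \emph{Proceedings of the 32nd Symposium on Mathematical Foundations of
Computer Science}, pages 206--217, 2007.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{KLV06}
H.~Kaplan, S.~Landau and E.~Verbin.
A simpler analysis of Burrows--Wheeler based compression.
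In \emph{Proceedings of the 17th Symposium on Combinatorial Pattern Matching},
pages 282--293, 2006.

\bibitem{LV97}
M.~Li and P.~Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, 2nd edition, 1997.

\bibitem{Man01}
G.~Manzini.
An analysis of the Burrows--Wheeler transform.
\emph{Journal of the ACM}, 48:407--430, 2001.

\bibitem{Ren61}
A.~R\'enyi.
On measures of entropy and information.
In \emph{Proceedings of the 4th Berkeley Symposium on Mathematical Statistics
and Probability}, volume~1, pages 547--561, 1961.

\end{thebibliography}

\end{document}
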